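# A Short Proof of the Aggregation–Heterogeneity Trade-off in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling data across devices lowers the variance of an estimator and raises its bias. Zhao, Wang, and Lin (2023) quantified this trade-off in their main theorem, an error bound for weighted M-estimators, whose proof passes through two auxiliary parameters. We show that neither is needed. The error is controlled by the weighted empirical gradient at the target parameter, and the two terms of the trade-off come from the mean and the variance of that one vector. The proof takes a few lines, uses the original assumptions, and gives a stronger bound with optimal constants. We also give short proofs of the rate of FedKNN, the matching minimax lower bound, and the impossibility of adaptation. The minimax bound needs a condition on the neighboring structure that the original argument uses tacitly. We state this condition and show that the bound can fail without it.

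**Keywords:** federated learning, weighted M-estimation, bias–variance decomposition

## 1. Introduction

In federated learning, each of many devices holds a small sample and hopes to benefit from the samples of the others (McMahan et al., 2017). A natural way for device $k$ to estimate its parameter $\theta_k^*$ is to minimize a convex combination of the empirical risks of all $K$ devices:

$$\widehat\theta_k^{(W)}=\arg\min_{\theta}\sum_{j=1}^K w_{kj}\widehat L_j(\theta).$$

Weights proportional to the sample sizes $n_j$ give FedAvg, and $w_{kk}=1$ gives the local estimator.

Spreading the weights averages out noise, but it also pulls the estimate toward the parameters of other devices. The main theorem of Zhao et al. (2023, Theorem 1) makes this precise. For a $\mu$-strongly convex and $\eta$-smooth loss with gradient variance at most $\sigma^2$, it states that

$$\mathbb E\|\widehat\theta_k^{(W)}-\theta_k^*\|^2\le\left(\frac{16\eta^2}{\mu^2}+4\right)\sum_{j=1}^K w_{kj}\|\theta_k^*-\theta_j^*\|^2+\frac{8\sigma^2}{\mu^2}\sum_{j=1}^K\frac{w_{kj}^2}{n_j}.\tag{1}$$

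Their proof moves from the estimator to the minimizer of the weighted population risk, then to the weighted mean of the local parameters, and finally to $\theta_k^*$. It uses strong convexity twice, splits a squared norm twice, and recenters a weighted sum of squares. Neither intermediate point appears in (1), which suggests a question: *Can the estimator be compared with its target in a single step?*

In this paper we show that it can, by separating bias from variance in the *gradient*. The estimator is a nonlinear function of the data. The gradient at the fixed point $\theta_k^*$, however, is a sum of independent vectors, so its second moment splits exactly. Our contributions are the following.

- In Section 3 we obtain (1), in a sharper form, from one use of strong convexity and one second-moment identity. The whole proof is in Appendix A.1.

- In Section 4 we deduce the rate of FedKNN and prove the matching lower bound without tests or total variation. We also show that the lower bound fails for some neighboring structures, and we construct one structure for which it holds at every device.

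- In Section 5 we derive the impossibility of adaptation from the same two-point inequality.

### 1.1. Related Work

**Weighted aggregation.** The only earlier proof of (1) that we know is that of Zhao et al. (2023). The ingredients of ours are standard, and the simplification lies in where they are applied. The inequality $\mu\|\theta-\arg\min F\|\le\|\nabla F(\theta)\|$ is textbook convex analysis (Nesterov, 2004). Zhao et al. use a version of it at each of their auxiliary points, and Duan and Wang (2023, Lemma F.1) use it in multi-task learning. The closest use is by Kuruzov et al. (2026, Lemmas 3.2 and 3.3), who apply it at the target to a weighted *population* objective in order to bound the bias. We apply it to the *empirical* objective, which accounts for the sampling error at the same time.

Splitting a weighted stochastic gradient into bias and variance is familiar from collaborative stochastic gradient methods (Chayti et al., 2021; Even et al., 2022; Kiselman and Levy, 2026).

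**Minimax lower bounds.** Our lower bounds use the two-point method of Le Cam (1973) in its Hellinger form; see also Hasminskii and Ibragimov (1975). Bounding quadratic risk directly by the Cauchy–Schwarz inequality is a classical device (e.g., Brown and Low, 1996). The two-valued configurations to which we apply it come from Zhao et al. (2023), with a small change in Section 5. Chakraborty and Maity (2026) found the minimax rate when only distances to the target are constrained, whereas here every pair of devices is constrained. Limits to adaptation in multi-task learning were established earlier by Hanneke and Kpotufe (2022).

## 2. Preliminaries

### 2.1. Notation

We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. Norms are Euclidean. The variance of a random vector is $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$.

### 2.2. Problem Setup

The setting is that of Zhao et al. (2023). Device $j\in[K]$ observes $Z_1^{(j)},\dots,Z_{n_j}^{(j)}$ with common law $P_j$, and all observations are independent. For a loss $\ell$ and $\theta\in\mathbb R^d$, set

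$$L_j(\theta)=\mathbb E\,\ell(\theta,Z_1^{(j)}),\qquad \widehat L_j(\theta)=\frac1{n_j}\sum_{i=1}^{n_j}\ell(\theta,Z_i^{(j)}),\qquad \theta_j^*=\arg\min_\theta L_j(\theta).$$

**Assumption 1 (Loss function)** *There are $\mu,\eta>0$ such that every $\ell(\cdot,z)$ is differentiable, has an $\eta$-Lipschitz gradient, and satisfies*

$$\ell(\theta',z)\ge\ell(\theta,z)+\nabla\ell(\theta,z)^\top(\theta'-\theta)+\frac\mu2\|\theta'-\theta\|^2\quad\text{for all }\theta,\theta'.$$

**Assumption 2 (Gradient noise)** *For all $\theta$ and $j$, $\operatorname{Var}(\nabla\ell(\theta,Z_1^{(j)}))\le\sigma^2$.*

**Assumption 3 (Local sample size)** *All $n_j$ have a common value $n$.*

By Assumption 1, the first-order Taylor remainder of $\ell(\cdot,z)$ is at most $\eta\|\theta'-\theta\|^2/2$ in absolute value, uniformly in $z$. Taking expectations gives $\nabla L_j=\mathbb E\nabla\widehat L_j$. Thus $\nabla L_j$ is $\eta$-Lipschitz, and it vanishes at $\theta_j^*$. Assumption 3 plays no part in the main theorem.

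## 3. General Weighted M-Estimators

Fix a matrix $W=(w_{kj})$ with nonnegative entries and unit row sums, and define $\widehat\theta_k^{(W)}$ as in Section 1.

**Theorem 1** *If Assumptions 1 and 2 hold, then every $k\in[K]$ satisfies*

$$\mathbb E\|\widehat\theta_k^{(W)}-\theta_k^*\|^2\le\frac{\eta^2}{\mu^2}\Bigg(\sum_{j=1}^K w_{kj}\|\theta_k^*-\theta_j^*\|\Bigg)^2+\frac{\sigma^2}{\mu^2}\sum_{j=1}^K\frac{w_{kj}^2}{n_j}.\tag{2}$$

*In particular, (1) holds.*

The two terms correspond to the mean and the variance of the weighted empirical gradient at $\theta_k^*$. Heterogeneity moves the mean away from zero, and aggregation reduces the variance. The following example shows that the short argument loses nothing.

**Example 1 (Sharpness)** Let $d=1$ and $\ell(\theta,(a,y))=a\theta^2/2-y\theta$ with $a\in[\mu,\eta]$. On device $j$, let $a=a_j$ be constant and $y\sim N(a_j\theta_j^*,\sigma^2)$. Take $a_k=\mu$, and for $j\ne k$ take $a_j=\eta$ and $\theta_j^*\ge\theta_k^*$.

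Writing $\bar a=\sum_jw_{kj}a_j$ and $\bar y_j$ for the local sample means, we have $\widehat\theta_k^{(W)}=\sum_jw_{kj}\bar y_j/\bar a$. Its squared bias and its variance are exactly the two terms of (2), each multiplied by $(\mu/\bar a)^2$. This factor equals 1 when $\eta=\mu$, and in general it tends to 1 as $w_{kk}\to1$. Either term can be made dominant by scaling the distances, so neither coefficient in (2) can be lowered.

## 4. Optimal Aggregation Method

We next recover the results that Zhao et al. (2023) build around their main theorem. From here on Assumption 3 holds, and we fix $C,\sigma>0$ and $0\le\beta<\infty$.

### 4.1. Federated Smoothness

A *neighboring structure* $\pi$ gives each device $j$ a list $\pi(j,1),\dots,\pi(j,K)$ of all the devices, starting with $\pi(j,1)=j$.

**Definition 1 (Federated smoothness; Zhao et al., 2023)** *The class $\mathcal P(\beta,\pi)$ consists of all $\Theta=(\theta_1,\dots,\theta_K)$ such that*

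$$\|\theta_j-\theta_{\pi(j,i)}\|\le C(i/K)^\beta\quad\text{for all }i,j\in[K].\tag{3}$$

### 4.2. The Rate of FedKNN

The FedKNN estimator $\widehat\theta_k^{(m)}$ puts weight $1/m$ on each of $\pi(k,1),\dots,\pi(k,m)$. Let $x>0$ solve the balance equation

$$\eta^2C^2\Big(\frac xK\Big)^{2\beta}=\frac{\sigma^2}{nx},\tag{4}$$

and define the rate

$$r=\frac{\sigma^2}{n(x\vee1)}=(\eta C)^{2/(2\beta+1)}\Big(\frac{\sigma^2}{nK}\Big)^{2\beta/(2\beta+1)}\wedge\frac{\sigma^2}{n}.$$

**Proposition 1** *Let Assumptions 1–3 hold and let $(\theta_1^*,\dots,\theta_K^*)\in\mathcal P(\beta,\pi)$. For all $k,m\in[K]$,*

$$\mathbb E\|\widehat\theta_k^{(m)}-\theta_k^*\|^2\le\frac1{\mu^2}\left\{\eta^2C^2\Big(\frac mK\Big)^{2\beta}+\frac{\sigma^2}{nm}\right\},\tag{5}$$

*and the first term may be omitted when $m=1$. If $m_*=\lfloor x\rfloor\vee1$ is at most $K$, the error at $m=m_*$ is at most $3r/\mu^2$. Otherwise, the error at $m=K$ is at most $2\sigma^2/(\mu^2nK)$.*

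This is the rate in Proposition 1 of Zhao et al. (2023), where the chosen number of neighbors is implicitly at most $K$.

### 4.3. Minimax Lower Bounds

The lower bounds concern the Gaussian model $Z_i^{(j)}\sim N(\theta_j,\sigma^2I_d)$ with loss $\ell(\theta,z)=\|\theta-z\|^2/2$. Here $\mu=\eta=1$, and the gradient variance is $d\sigma^2$. For a class $\mathcal P$, write

$$R_k(\mathcal P)=\inf_T\sup_{\Theta\in\mathcal P}\mathbb E_\Theta\|T-\theta_k\|^2,$$

where $T$ ranges over all estimators based on the data of all devices.

Theorem 2 of Zhao et al. (2023), read with squared error as in its proof, bounds $R_k(\mathcal P(\beta,\pi))$ below by a constant times $r$. It states no condition on $\pi$, but one is needed.

**Example 2 (A common neighbor)** Let $\beta>0$, and suppose that $\pi(j,2)=1$ for all $j\ne1$. By (3), any two local parameters are within $2C(2/K)^\beta$ of each other. Theorem 1 with uniform weights then gives

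$$R_k(\mathcal P(\beta,\pi))\le4C^2(2/K)^{2\beta}+\frac{d\sigma^2}{nK}.$$

For fixed $n$ and $K\to\infty$, this is $o(r)$, because $2\beta/(2\beta+1)<2\beta\wedge1$.

**Definition 2 (Cluster)** *A nonempty set $S\subseteq[K]$ is a cluster of $\pi$ if, for every $j\in[K]$ and every $i<|S|$, the devices $j$ and $\pi(j,i)$ are both inside $S$ or both outside $S$.*

The original proof shifts the parameters on a set $S$ by $C(|S|/K)^\beta$. For $\beta>0$, the resulting configuration satisfies (3) exactly when $S$ is a cluster. Part (a) below therefore applies whenever that construction is valid.

**Theorem 2 (Minimax lower bound)**

*(a) If $k$ lies in a cluster of $\pi$ of size $s$, then*

$$R_k(\mathcal P(\beta,\pi))\ge\frac1e\left\{C^2\Big(\frac sK\Big)^{2\beta}\wedge\frac{\sigma^2}{ns}\right\},\tag{6}$$

*and the first term may be omitted when $s=K$.*

*(b) For every $K$ there is a neighboring structure $\pi$, depending only on $K$, such that for all $k,n,\sigma,\beta$ and $C$,*

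$$R_k(\mathcal P(\beta,\pi))\ge\frac r{3e}.\tag{7}$$

The upper bound (5) is the sum of two terms, and the lower bound (6) is their minimum. At the balance point (4) they agree up to a constant, so FedKNN is minimax rate-optimal for fixed $d$. The conditions on $K$ and $nK/\sigma^2$ in the original lower bound are not needed for (7).

## 5. Impossibility of Adaptation

When the neighboring structure is unknown, the relevant class in the Gaussian model is $\widetilde{\mathcal P}_\beta=\bigcup_\pi\mathcal P(\beta,\pi)$.

**Theorem 3** *If $n\ge4^{\beta+1}\sigma^2/C^2$, then for all $K$ and all $k\in[K]$,*

$$R_k(\widetilde{\mathcal P}_\beta)\ge\frac{\sigma^2}{en}.$$

Since $1/e>(\log2)/2$, this recovers Theorem 4 of Zhao et al. (2023), including its constant. As in their proof, the threshold on $n$ depends on $\beta$ and $C$. The hard instance consists of two large groups of devices, with only the sample of device $k$ indicating which group it belongs to.

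## 6. Discussion and Future Work

We have shown that the aggregation–heterogeneity trade-off follows from the bias–variance identity for a single gradient. The proof of Theorem 1 also shows which hypotheses matter. It needs strong convexity only of the weighted empirical risk, smoothness only of the population risks, and unbiased gradients with bounded variance only at $\theta_k^*$.

Two questions remain. One is whether an equally short argument covers losses that are strongly convex only in expectation. The other is prompted by Example 2, where the lists of the other devices constrain $\theta_k^*$ far more than its own list does. It would be useful to have an aggregation rule that uses all the lists and is optimal for every $\pi$.

## Appendix A. Upper Bounds

### A.1. Proof of Theorem 1

**Proof** Let $F=\sum_jw_{kj}\widehat L_j$, $g=\nabla F(\theta_k^*)$ and $h=\theta_k^*-\widehat\theta_k^{(W)}$. The function $F$ is $\mu$-strongly convex, and its gradient vanishes at $\widehat\theta_k^{(W)}$. Adding the strong convexity inequalities at these two points gives $\mu\|h\|^2\le g^\top h\le\|g\|\|h\|$. Hence

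$$\mu^2\,\mathbb E\|h\|^2\le\mathbb E\|g\|^2=\|\mathbb Eg\|^2+\operatorname{Var}(g).$$

Since $\nabla L_j$ is $\eta$-Lipschitz and vanishes at $\theta_j^*$,

$$\|\mathbb Eg\|=\Big\|\sum_jw_{kj}\nabla L_j(\theta_k^*)\Big\|\le\eta\sum_jw_{kj}\|\theta_k^*-\theta_j^*\|.$$

By independence and Assumption 2,

$$\operatorname{Var}(g)=\sum_j\frac{w_{kj}^2}{n_j}\operatorname{Var}\big(\nabla\ell(\theta_k^*,Z_1^{(j)})\big)\le\sigma^2\sum_j\frac{w_{kj}^2}{n_j}.$$

This proves (2), and Jensen's inequality then gives (1). ■

### A.2. Proof of Proposition 1

**Proof** By (3), every device with positive weight has its parameter within $C(m/K)^\beta$ of $\theta_k^*$, and the distance is zero when $m=1$. Also $\sum_jw_{kj}^2=1/m$. Thus (2) gives (5).

If $x<1$, then $m_*=1$ and the error is at most $\sigma^2/(\mu^2n)=r/\mu^2$. If $m\le x$, then (4) bounds the first term in braces by $\sigma^2/(nx)$. For $x\ge1$ and $m=m_*\le K$, we have $m\ge x/2$, so the sum in braces is at most $r+2r$. For $m=K<m_*$, it is at most $2\sigma^2/(nK)$. ■

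## Appendix B. Lower Bounds

Fix a unit vector $u\in\mathbb R^d$. Both proofs use Lemma 4 of Appendix B.3.

### B.1. Lower Bound with Known Neighboring Structure

**Proof** [Proof of Theorem 2] (a) Let $S$ be the cluster, and let $\delta^2$ be the quantity in braces in (6). Define $\Theta^\pm$ to equal $\pm\delta u$ on $S$ and $0$ elsewhere. If $j$ and $\pi(j,i)$ have different parameters, then $s<K$ and $i\ge s$, so their distance is $\delta\le C(i/K)^\beta$. Hence $\Theta^\pm\in\mathcal P(\beta,\pi)$. Since $ns\delta^2\le\sigma^2$, Lemma 4 gives the lower bound $\delta^2/e$.

(b) Split $[K]$ into two halves whose sizes differ by at most one, and repeat within each half until only singletons remain. Call all the sets so obtained, including $[K]$, *blocks*. The blocks containing a device $j$ form a chain from $\{j\}$ to $[K]$. Let $\pi(j,\cdot)$ list the devices in order of first appearance along this chain, with ties broken arbitrarily.

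Every block $S$ is a cluster. Indeed, if $j\in S$, the list of $j$ begins with $S$. If $j\notin S$, the smallest block containing both $j$ and $S$ has halves $B\ni j$ and $B'\supseteq S$. The list of $j$ then begins with $B$, which is disjoint from $S$ and has at least $|S|-1$ elements.

Take the smallest block containing $k$ whose size $s$ is at least $x\wedge K$. Either $s=1$, or its half containing $k$ has size $t<x$, in which case $s\le2t+1<3x$. Thus $s\le3(x\vee1)$. Since $s\ge x$ or $s=K$, part (a) and (4) give

$$R_k(\mathcal P(\beta,\pi))\ge\frac{\sigma^2}{ens}\ge\frac r{3e}.\qquad■$$

**Remark.** One may require, in addition to (3), that each list be sorted by actual distance, with ties allowed. Example 2 still applies to this smaller class. The bound (7) also remains true, with $\pi$ now chosen according to $k$ and $x$.

To see this, take any $S\ni k$ of size $\lceil x\rceil$ if $\lceil x\rceil\le K/2$, and take $S=[K]$ otherwise. In both cases $x\wedge K\le|S|\le3(x\vee1)$. Let each device list its own side of the partition $\{S,[K]\setminus S\}$ first. Then $S$ is a cluster, the lists are sorted for both $\Theta^+$ and $\Theta^-$, and the argument above applies.

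### B.2. Lower Bound with Unknown Neighboring Structure

**Proof** [Proof of Theorem 3] Let $\delta=\sigma/\sqrt n$, so that $2\delta\le C2^{-\beta}$. Divide the devices other than $k$ as evenly as possible into two groups, with parameters $\delta u$ and $-\delta u$. Complete this to $\Theta^\pm$ by giving device $k$ the parameter $\pm\delta u$.

In either configuration, sort each device's list by distance. A nonzero distance equals $2\delta$ and occurs only at positions $i\ge\lfloor(K-1)/2\rfloor+1\ge K/2$, where $C(i/K)^\beta\ge2\delta$. Hence $\Theta^\pm\in\widetilde{\mathcal P}_\beta$, and Lemma 4 with $S=\{k\}$ gives the claim. ■

### B.3. Technical Lemma

**Lemma 4** *Let $k\in S\subseteq[K]$ and $\delta>0$. Suppose that $\mathcal P$ contains two parameters $\Theta^\pm$ that equal $\pm\delta u$ on $S$ and agree outside $S$. Then*

$$R_k(\mathcal P)\ge\delta^2\exp\big(-n|S|\delta^2/\sigma^2\big).$$

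**Proof** Let $p_\pm$ be the two joint densities of the data. Any estimator $T$ satisfies $2\delta\le\|T-\delta u\|+\|T+\delta u\|$. Multiply by $\sqrt{p_+p_-}$, integrate, and apply the Cauchy–Schwarz inequality to each term:

$$2\delta\int\sqrt{p_+p_-}\le\big(\mathbb E_{\Theta^+}\|T-\delta u\|^2\big)^{1/2}+\big(\mathbb E_{\Theta^-}\|T+\delta u\|^2\big)^{1/2}\le2\sup_{\Theta\in\mathcal P}\big(\mathbb E_\Theta\|T-\theta_k\|^2\big)^{1/2}.$$

The integral on the left factors over the observations. Those from devices outside $S$ contribute 1. Each of the other $n|S|$ contributes $e^{-\delta^2/(2\sigma^2)}$, because $\|z-\delta u\|^2+\|z+\delta u\|^2=2\|z\|^2+2\delta^2$. Squaring and taking the infimum over $T$ gives the result. ■
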